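# On the Realizability of UE-Functions for Epistemic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to uniform equivalence, an epistemic logic program (ELP) is described by its UE-function, which records the world views, or the candidate world views, obtained for each set of input facts. We ask which functions arise in this way. We consider ground ELPs with nested default negation, under the Shen–Eiter semantics as formulated by Faber, Morak, and Woltran. For plain answer set programs, a single monotonicity condition answers the question. For ELPs, we show that no first-order condition on the function table does, and that recognizing UE-functions is NP-complete even when the entire table is given. If the behaviour on all inputs must be preserved without hidden atoms, then knowledge minimization cannot always be compiled away, and an atom cannot always be forgotten. For each of these transformations, deciding whether it is possible for a given program is NEXP-complete, already without disjunction. Finally, $(1+o(1))\log_3 n$ hidden atoms are sufficient, and in the worst case necessary, to realize a function over $n$ atoms whose value at each single input is a possible set of world views.

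## 1 Introduction

Epistemic logic programs (ELPs) (Gelfond 1991; Shen and Eiter 2016) are answer set programs whose rules can inspect a whole collection of answer sets; see Fandinno et al. (2022) for a survey. Their distinctive connective is epistemic negation: $\mathbf{not}\,p$ holds if $p$ fails in some member of the collection. The semantics of Shen and Eiter has two stages. The first determines the self-consistent collections, called *candidate world views* (CWVs). The second, *knowledge minimization*, keeps those that satisfy a maximal set of epistemic negations. These are the *world views* (WVs).

A program that is used as a module receives facts as its input, and two modules that agree on all inputs are *uniformly equivalent*. This notion comes from Datalog (Sagiv 1988) and was transferred to Answer Set Programming (ASP) by Eiter and Fink (2003). Faber, Morak, and Woltran (2019b) introduced it for ELPs. They found that its versions for CWVs and for WVs differ, although the two versions of strong equivalence agree (Faber et al. 2019a). They captured each version by a *UE-function*, the input–output table of the program, and proved both to be $\Pi^P_3$-hard. They also remarked that a more informative description seemed to be out of reach.

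We study the converse question: *which tables are UE-functions?* It underlies every attempt to rewrite a module. In particular, since each program has two UE-functions, one may ask whether the function for WVs is always the function for CWVs of some other program. Knowledge minimization would then be only a convenience.

**Example 1.** Let $\Pi_0$, over the atoms $s,a,b$, consist of the rules

$$a\vee b\leftarrow;\qquad a\leftarrow\neg\,\mathbf{not}\,b;\qquad b\leftarrow\neg\,\mathbf{not}\,a;\qquad s\leftarrow a,b;\qquad \bot\leftarrow\neg s.$$

On every input other than $\{s\}$, its only CWV is $\{\{s,a,b\}\}$. On the input $\{s\}$ there is a second CWV, $\{\{s,a\},\{s,b\}\}$, and minimization discards the first. We will see that no program over these atoms, of any size, produces the same results without minimization.

The closest earlier work concerns plain ASP. Cabalar and Ferraris (2007) construct programs with prescribed here-and-there models. Eiter et al. (2013) describe by closure conditions the sets of SE- and UE-models of several program classes, and use them to decide whether a program can be recast into another class. Forgetting an atom may be impossible if arbitrary rules can be added later (Gonçalves et al. 2016), but it is always possible if only facts can be added (Gonçalves et al. 2019). Realizability has also been studied in abstract argumentation (Dunne et al. 2015).

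For ELPs, we know of no earlier treatment of our question. The standard reasoning problems for ground ELPs lie within the fourth level of the polynomial hierarchy (Shen and Eiter 2016), and reach exponential classes for non-ground programs (Eiter et al. 2024). The rewriting problems studied here are NEXP-complete for ground programs.

**Contributions.** For ground ELPs with nested default negation, we obtain the following results.

- We describe all UE-functions for CWVs exactly, by marked points in subcubes of the Boolean cube. From this we derive that knowledge minimization cannot always be eliminated, and that an atom cannot always be forgotten, without hidden atoms.
- Deciding whether a complete table is a UE-function is NP-complete, both for CWVs and for WVs. No first-order condition on the table characterizes UE-functions, and this statement needs no complexity assumption.
- Deciding whether minimization can be eliminated from a given program is NEXP-complete. So is deciding whether a given atom can be forgotten. Both bounds hold without disjunction.
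- Every table over $n$ atoms whose rows are individually possible sets of WVs can be realized with $\log_3n+O(\log\log n)$ hidden atoms. Some such tables need more than $\log_3(n/2)$.

**Organization.** Section 2 fixes syntax and semantics. Section 3 defines realizability, gives the combinatorial description, and settles Example 1. Section 4 contains the complexity results, and Section 5 treats hidden atoms. Section 6 concludes.

## 2 Preliminaries

**Programs.** A *literal* is an atom $p$ or its default negation $\neg p$. An *epistemic literal* has the form $\mathbf{not}\,\ell$ for a literal $\ell$. An *ELP* $\Pi=(\mathcal A,\mathcal E,\mathcal R)$ consists of a finite set $\mathcal A$ of atoms, a set $\mathcal E$ of epistemic literals over $\mathcal A$, and a finite set $\mathcal R$ of rules

$$p_1\vee\dots\vee p_k\leftarrow\beta_1,\dots,\beta_m .$$

Each $\beta_i$ has one of the forms $p$, $\neg p$, $\neg\neg p$, $\xi$, $\neg\xi$, with $p\in\mathcal A$ and $\xi\in\mathcal E$. Rules with $k=0$ are *constraints*. A program is *normal* if $k\le1$ in every rule, and *plain* if no epistemic literal occurs in it.

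Faber et al. (2019b) regard every plain program with double negation as an ELP, although their displayed format for ELP rules does not list $\neg\neg p$. We admit it explicitly, and our general constructions use it. Triple negation is read as single negation.

**Answer Sets.** An *interpretation* is a subset of $\mathcal A$. For a plain program $P$, the reduct $P^Y$ arises by deleting every rule with a negated body element that is false in $Y$, and then deleting all negated elements from the remaining rules. The set $AS(P)$ of *answer sets* contains those $Y$ that are minimal models of $P^Y$ (Gelfond and Lifschitz 1991; Lifschitz et al. 1999).

An *input* is a set $D\subseteq\mathcal A$, which we identify with a set of facts. The definition immediately gives

$$Y\in AS(P\cup D)\ \text{ implies }\ D\subseteq Y\ \text{ and }\ Y\in AS(P\cup D')\ \text{ for all } D\subseteq D'\subseteq Y. \tag{1}$$

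**World Views.** We follow the formulation of the Shen–Eiter semantics by Faber et al. (2019a; 2019b). A *guess* is a set $\Phi\subseteq\mathcal E$. The plain program $\Pi^\Phi$ arises from $\Pi$ by replacing $\mathbf{not}\,\ell$ with $\top$ if it belongs to $\Phi$, and with $\neg\ell$ otherwise. A *view* is a non-empty set $M$ of interpretations. The only guess compatible with it is

$$\Phi_M=\{\mathbf{not}\,\ell\in\mathcal E\mid \ell\text{ is false in some }Y\in M\}.$$

**Definition 2.** A view $M$ is a *CWV* of $\Pi$ if $M=AS(\Pi^{\Phi_M})$. It is a *WV* if, in addition, no CWV $M'$ satisfies $\Phi_M\subsetneq\Phi_{M'}$.

The WVs may depend on $\mathcal E$. In all programs that we construct, $\mathcal E$ contains every epistemic literal over $\mathcal A$. Whenever we prove that a certain program does not exist, its set $\mathcal E$ is arbitrary.

## 3 Realizability for ELPs

Throughout, $W\in\{\mathrm{CWV},\mathrm{WV}\}$, and $W(\Pi)$ is the corresponding set of views of $\Pi$.

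**Definition 3.** A *specification* over $\mathcal A$ assigns a set of views to every input $D\subseteq\mathcal A$. The *$W$-UE-function* of $\Pi$ is the specification $\mathcal{UE}^W_\Pi(D)=W(\Pi\cup D)$. A specification over $\mathcal A$ is *$W$-realizable* if it is the $W$-UE-function of an ELP with atom set $\mathcal A$.

Faber et al. (2019b) give the UE-function the guess as a further argument. Since a view determines its guess, both forms carry the same information.

For a specification $F$ over $\mathcal A$ and for $\mathcal A'\subseteq\mathcal A$, the *projection* $F|\mathcal A'$ maps each $D\subseteq\mathcal A'$ to $\{\{Y\cap\mathcal A'\mid Y\in M\}\mid M\in F(D)\}$. The atoms outside $\mathcal A'$ are then called *hidden*.

**Definition 4.** Let $\Pi$ be an ELP over $\mathcal A$.

- *Minimization can be eliminated* from $\Pi$ if $\mathcal{UE}^{\mathrm{WV}}_\Pi$ is CWV-realizable.
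- An atom $h$ can be *$W$-forgotten* from $\Pi$ if $\mathcal{UE}^W_\Pi|(\mathcal A\setminus\{h\})$ is $W$-realizable.

The second notion is the ELP counterpart of forgetting with uniform persistence (Gonçalves et al. 2019). Neither notion limits the size of the resulting program.

We analyse realizability geometrically. A *cube* is a set $C=[L,H]=\{Y\mid L\subseteq Y\subseteq H\}$ with $L\subseteq H\subseteq\mathcal A$. Its members are its *points*, and we write $L(C)=L$. The atoms of $L$ are *true* in $C$, those outside $H$ are *false*, and the others are *free*. The *dimension* of $C$ is the number of free atoms. Cubes of dimension one and two are *edges* and *squares*. We also use the following notation.

- $C+x$ is the cube obtained from $C$ by making the atom $x$ free.
- For $Z\in C$, the *opposite* point $Z^C$ is obtained from $Z$ by flipping all free atoms of $C$.
- The *hull* of a view $M$ is $\langle M\rangle=[\bigcap M,\bigcup M]$, and we say that $M$ *spans* this cube.

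Two opposite points span their cube. A set of points spans $C$ iff the set of their opposites does.

Since $\Phi_M=\Phi_{\langle M\rangle}$, only the guesses of cubes matter, and we write $\Pi^C$ for $\Pi^{\Phi_C}$. If $C\subseteq C'$, then $\Phi_C\subseteq\Phi_{C'}$, so distinct WVs have incomparable hulls. If $\mathcal E$ contains all epistemic literals, then $\Phi_C\subseteq\Phi_{C'}$ also implies $C\subseteq C'$, and the WVs are the CWVs with maximal hulls. We will also use this consequence of the definitions of the two reducts:

$$\text{in forming }(\Pi^C)^Y,\ \ \mathbf{not}\,\ell\ \text{ counts as true iff }\ell\text{ is false in some point of }C\cup\{Y\}. \tag{2}$$

**Definition 5.** A *mark* is a pair $(Z,C)$ of a cube $C$ and a point $Z\in C$. It *covers* every cube $C'$ with $Z\in C'\subsetneq C$. A *marking* $\mu$ assigns to each input $D$ a set $\mu(D)$ of marks whose cubes lie in $[D,\mathcal A]$, subject to *persistence*:

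$$\text{if }(Z,C)\in\mu(D)\text{ and }D\subseteq D'\subseteq L(C),\text{ then }(Z,C)\in\mu(D').$$

A cube $C$ is *spanned at $D$* if $\{Z\mid(Z,C)\in\mu(D)\}$ spans it. It is *covered at $D$* if a mark in $\mu(D)$ covers it.

With an ELP $\Pi$ we associate

$$\mu_\Pi(D)=\{(Z,C)\mid Z\in C\subseteq[D,\mathcal A]\text{ and }Z^C\in AS(\Pi^C\cup D)\}.$$

By (1), this is a marking. The next result shows that markings describe exactly the CWV-UE-functions.

**Theorem 6.**

1. *The CWVs of $\Pi\cup D$ are exactly the sets $\{Z^C\mid(Z,C)\in\mu_\Pi(D)\}$, where $C$ ranges over the cubes that are spanned and not covered at $D$ in $\mu_\Pi$.*
2. *Every marking equals $\mu_\Pi$ for some normal ELP $\Pi$.*

*Proof.* (1) All answer sets contain $D$, so it suffices to consider cubes $C\subseteq[D,\mathcal A]$ and points $Y\in[D,\mathcal A]$. Let $C'=\langle C\cup\{Y\}\rangle$. Observation (2) gives $(\Pi^C)^Y=(\Pi^{C'})^Y$. Hence

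$$Y\in AS(\Pi^C\cup D)\quad\text{iff}\quad(Y^{C'},C')\in\mu_\Pi(D).$$

For $Y\in C$, this says that the answer sets inside $C$ are the opposites of the marked points of $C$.

If $Y\notin C$, then $C\subsetneq C'$. Moreover $Y^{C'}\in C$, because $Y$ disagrees with $C$ on each atom that is free in $C'$ but not in $C$. So an answer set outside $C$ yields a mark covering $C$. Conversely, let $(Z,C')\in\mu_\Pi(D)$ cover $C$, and put $Y=Z^{C'}$. Since $\{Z,Y\}$ spans $C'$, we have $\langle C\cup\{Y\}\rangle=C'$, so $Y$ is an answer set outside $C$.

Thus $AS(\Pi^C\cup D)$ has hull $C$ iff $C$ is spanned and not covered at $D$.

(2) We adapt the usual construction of a program from its intended models (Cabalar and Ferraris 2007; Eiter et al. 2013). For $Y\in C$, let the rule body $\gamma(Y,C)$ consist of $\neg\neg p$ for $p\in Y$, $\neg p$ for $p\notin Y$, $\xi$ for $\xi\in\Phi_C$, and $\neg\xi$ for $\xi\notin\Phi_C$. For $Y'\in C'$, a rule containing $\gamma(Y,C)$ survives in the reduct for $C'$ and $Y'$ only if $(Y',C')=(Y,C)$.

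Given a marking $\mu$, consider each possible mark $(Z,C)$ and put $Y=Z^C$.

- If the mark lies in no $\mu(D)$, add the constraint $\bot\leftarrow\gamma(Y,C)$.
- Otherwise, add $p\leftarrow D_0,\gamma(Y,C)$ for all $p\in Y$ and all $D_0$ with $(Z,C)\in\mu(D_0)$.

Let $D\subseteq L(C)$. In the first case, $(\Pi^C)^Y$ has no model. In the second, $D$ contains one of the sets $D_0$ iff $(Z,C)\in\mu(D)$, by persistence. If it does, the least model of $(\Pi^C)^Y\cup D$ is $Y$. If not, the least model is $D$, which differs from $Y$ because $Y$ contains every $D_0$. Hence $\mu_\Pi=\mu$. ∎

Without its epistemic part, this construction gives the familiar fact that (1) is the only restriction on the functions $D\mapsto AS(P\cup D)$ of plain programs.

The theorem also settles the case of a single input $D$. Take any family of views inside $[D,\mathcal A]$ with pairwise incomparable hulls, and mark in each hull the opposites of the points of its view. No hull is covered, so the family is both the set of CWVs and the set of WVs of some $\Pi\cup D$. For one input, minimization can therefore always be eliminated. This fails when all inputs must be served by one program.

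**Proposition 7.**

1. *Minimization cannot be eliminated from the program $\Pi_0$ of Example 1.*
2. *For both choices of $W$, the atom $h$ cannot be $W$-forgotten from the program*
$$p\leftarrow\neg\,\mathbf{not}\,\neg h;\qquad h\leftarrow p,\mathbf{not}\,\neg h;\qquad\bot\leftarrow\neg\,\mathbf{not}\,h.$$

*Proof.* (1) Let $\mathcal A=\{s,a,b\}$. We first verify the claims of Example 1.

- If $a$ and $b$ are true in $C$, then $\mathcal A$ is the only answer set of $\Pi_0^C\cup D$.
- If exactly one of them is true in $C$, then the other holds in every model of $\Pi_0^C$, so no CWV arises.
- If neither is true in $C$, the second and third rules vanish, and a CWV requires $D\subseteq\{s\}$. There is no answer set for $D=\emptyset$. For $D=\{s\}$, the answer sets are $\{s,a\}$ and $\{s,b\}$, and their hull contains $\mathcal A$.

Now suppose that $\mathcal{UE}^{\mathrm{CWV}}_\Pi=\mathcal{UE}^{\mathrm{WV}}_{\Pi_0}$. In $\mu_\Pi$, the one-point cube $\{\mathcal A\}$ is spanned at $\emptyset$, and hence at $\{s\}$. It is not a CWV there, so it is covered by a mark $(\mathcal A,C)\in\mu_\Pi(\{s\})$.

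If $C=[\{s\},\mathcal A]$, then $\mathcal A^C=\{s\}$ belongs to the CWV $\{\{s,a\},\{s,b\}\}$, which is absurd. Otherwise $C=[D,\mathcal A]$ with $D=\{s,a\}$ or $D=\{s,b\}$. The mark then persists at $D$ and covers $\{\mathcal A\}$, which must be a CWV at $D$. This is a contradiction.

(2) Call the program $\Pi$. If $h$ is true in $C$, the constraint excludes all answer sets containing $h$. If $h$ is free, only $h\leftarrow p$ remains, and there is a single answer set. Neither case gives a CWV.

If $h$ is false in $C$, the remaining rules are $p\leftarrow\neg h$ and $h\leftarrow p,\neg\neg h$. Their only answer set is $\{p\}$, but on the input $\{p\}$ they also have $\{p,h\}$. So $\Pi$ has the single CWV $\{\{p\}\}$, and $\Pi\cup\{p\}$ has none.

Over the atom set $\{p\}$, however, if the cube $\{\{p\}\}$ is spanned at $\emptyset$, then it is spanned at $\{p\}$, where it cannot be covered. So a CWV, and hence a WV, exists on that input. ∎

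Fresh atoms do not help to eliminate minimization if inputs may contain them, as uniform equivalence demands. Restricting a marking to the inputs that contain all fresh atoms yields a marking over the original atoms.

## 4 Complexity of Realizability

In the proof above, an unwanted cube had to be covered, and every way of doing so damaged a wanted view. We now show that there can be several harmless ways, among which it is hard to choose consistently. The *table* of a specification $F$ lists $F(D)$ explicitly for each of the $2^{|\mathcal A|}$ inputs.

**Theorem 8.** *For both choices of $W$, deciding whether a specification given by its table is $W$-realizable is NP-complete.*

**Theorem 9.** *The following problems are NEXP-complete, and remain so for normal programs:*

1. *given an ELP, decide whether minimization can be eliminated from it;*
2. *given an ELP and an atom, decide whether the atom can be $W$-forgotten (for either $W$).*

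**Upper Bounds.** Over $n$ atoms there are at most $2^{8n}$ rules, up to order and repetition. We can thus guess $\mathcal E$ and $\mathcal R$, and compute the UE-function by exhaustive search, in time $2^{O(n)}$. This is polynomial in the size of a table. For Theorem 9, we first compute the relevant table in exponential time.

**Lower Bounds.** We proceed in four steps. We draw a propositional formula in a Boolean cube of logarithmic dimension. We then show how to force covering marks to satisfy it, build two markings that do so, and finally produce these markings by small programs.

### 4.1 Drawing a Formula in a Cube

A *square formula* over a set $B$ of atoms consists of a set $\mathcal K$ of edges and a set $\mathcal V$ of squares. Each $V\in\mathcal V$ has two opposite sides in $\mathcal K$, and comes with two designated opposite corners $z_V^0,z_V^1$. Under an assignment $\sigma:\mathcal V\to\{0,1\}$, the square $V$ *serves* $K\in\mathcal K$ if $z_V^{\sigma(V)}\in K\subset V$. The assignment is *satisfying* if every edge in $\mathcal K$ is served.

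Let $\psi$ be a CNF with clauses $c_0,\dots,c_{N-1}$ and variables $v_0,\dots,v_{N-1}$, where $N=2^m\ge4$ and no clause contains complementary literals. Any CNF can be brought into this form by adding unused variables, and by using a unit clause on a fresh variable for padding and in place of tautologies.

Take $|B|=2m+3$, and write cubes over $B$ as words over $\{0,1,*\}$, with $*$ for a free atom. Let $u_0,\dots,u_{N-1}$ be the reflected Gray code on $m$ bits. Cyclically consecutive words in it differ in one bit, and the code and its inverse are computable in time polynomial in $m$. We write $(i,j,w)$ for the cube $u_iu_jw$.

For all $i,j<N$, with $\pi=i\bmod2$ and $\bar\pi=1-\pi$, the set $\mathcal K$ contains

$$\mathit{out}_{ij}=(i,j,\pi{*}0),\qquad \mathit{in}_{ij}=(i,j,\bar\pi{*}0),\qquad \mathit{row}_{ij}=(i,j,{*}01).$$

If $v_j$ occurs in $c_i$, it also contains $\mathit{lit}_{ij}=(i,j,{*}00)$. The set $\mathcal V$ contains two kinds of squares.

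- *Variable squares* $V_{ij}=(i,j,{*}{*}0)$. The corner $z^1_{V_{ij}}$ is $(i,j,\bar\pi00)$ if $v_j$ occurs positively in $c_i$, and $(i,j,\bar\pi10)$ otherwise. The corner $z^0_{V_{ij}}$ is its opposite.
- *Links*, whose designated corners are their least and greatest points. They are the squares spanned by the following pairs of parallel edges:
  - $\mathit{out}_{ij}$ and $\mathit{in}_{i+1,j}$, with $i+1$ taken modulo $N$;
  - $\mathit{row}_{ij}$ and $\mathit{row}_{i,j+1}$, for $j<N-1$;
  - $\mathit{lit}_{ij}$ and $\mathit{row}_{ij}$, if $v_j$ occurs in $c_i$.

**Lemma 10.** *This square formula has a satisfying assignment iff $\psi$ is satisfiable.*

*Proof.* A link has exactly two sides in $\mathcal K$. It serves exactly one of them, and either can be chosen. The square $V_{ij}$ serves $\mathit{in}_{ij}$ iff it has value 1, and $\mathit{out}_{ij}$ iff it has value 0. It serves $\mathit{lit}_{ij}$ iff giving its value to $v_j$ makes the literal of $v_j$ in $c_i$ true. It has no other sides in $\mathcal K$.

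Let $\sigma$ be satisfying. One of $\mathit{out}_{ij}$ and $\mathit{in}_{i+1,j}$ is not served by their link, so $\sigma(V_{ij})\le\sigma(V_{i+1,j})$. This holds cyclically, so $\sigma(V_{ij})$ does not depend on $i$. Give this value to $v_j$.

For fixed $i$, the $N$ edges $\mathit{row}_{ij}$ have only $N-1$ links between them. One of them must therefore be served by its link to $\mathit{lit}_{ij}$. Then $V_{ij}$ serves $\mathit{lit}_{ij}$, and $c_i$ is true.

Conversely, take a model of $\psi$ and give $V_{ij}$ the value of $v_j$. Each link of the first kind serves its one side that is still unserved. For each $i$, choose $j$ such that the literal of $v_j$ in $c_i$ is true. Its link serves $\mathit{row}_{ij}$, and the other links of the third kind serve their $\mathit{lit}$ edges. Each link of the second kind in row $i$ serves its side farther from position $j$. All edges are then served. ∎

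### 4.2 Ports, Walls, and Exits

Let $\mathcal A$ be the disjoint union of $B$, a set $G$ of $2|B|+1$ atoms, the set $\{s,a,b,h\}$, and a set $X$ of *work atoms* that will be chosen later. Let $T$ be the cube in which the atoms of $G\cup B$ are free, $h$ is false, and all other atoms are true. The *colour* of a point $Y$ is $Y\cap G$.

Fix $g\in G$. Encode each cube $\nu$ over $B$ by a set $\mathit{code}(\nu)\subseteq G\setminus\{g\}$, made of disjoint copies of the least and the greatest point of $\nu$. For $K\in\mathcal K$, let $z_K^0\subset z_K^1$ be its two points. For $\nu\in\mathcal K\cup\mathcal V$, put

$$\hat\nu=\{Y\in T\mid Y\cap B\in\nu\}.$$

The *ports* of $\nu$ are the points $Z_\nu^0,Z_\nu^1\in\hat\nu$ that have the $B$-parts $z^0_\nu$ and $z^1_\nu$ and the colours $\mathit{code}(\nu)$ and $G\setminus\mathit{code}(\nu)$, respectively. They are opposite in $\hat\nu$. The colour of a port $Z_\nu^\varepsilon$ determines both $\nu$ and $\varepsilon$.

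We need two families of edges.

- A *wall* is an edge $e\subseteq T$, with its free atom in $B$, for which no port $Z^\varepsilon_\nu$ satisfies $Z_\nu^\varepsilon\in e\subseteq\hat\nu$.
- For an atom $x\notin G\cup B$, an *$x$-exit* is an edge $\{Y\}+x$ with $Y\in T$.

These notions also make sense over $\mathcal A\setminus\{h\}$, where there are no $h$-exits. From now on, $K$ ranges over $\mathcal K$ and $V$ over $\mathcal V$.

**Lemma 11.** *Let $\mu$ be a marking over $\mathcal A$ or over $\mathcal A\setminus\{h\}$, and let $D$ be an input such that*

- *(i) every $\hat K$ is spanned at $D$;*
- *(ii) every $\hat K$ or $\hat V$ that is spanned at $D$ is covered at $D$; and*
- *(iii) no mark in $\mu(D)$ that covers some $\hat K$ covers a wall or an exit.*

*Then $\psi$ is satisfiable.*

*Proof.* Let $(Z,C)\in\mu(D)$ cover some $\hat K$, so that $Z\in T$. No atom $x\notin G\cup B$ is free in $C$, since the mark would cover the exit $\{Z\}+x$. Hence $\hat K\subsetneq C\subseteq T$. It follows that all atoms of $G$ and at least two atoms of $B$ are free in $C$.

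For each $x\in B$ that is free in $C$, the mark covers the edge $\{Z\}+x$, which is therefore not a wall. So this edge contains a port $Z_\nu^\varepsilon$ and lies in $\hat\nu$. The port has the colour of $Z$, so it is the same for all these $x$. It lies on two different edges through $Z$, and thus equals $Z$. Consequently $C\subseteq\hat\nu$, and comparing dimensions gives $\nu\in\mathcal V$ and $C=\hat\nu$. We have shown:

$$\text{every mark in }\mu(D)\text{ that covers some }\hat K\text{ has the form }(Z_V^\varepsilon,\hat V). \tag{3}$$

Each $\hat V$ is the union of two cubes $\hat K$. A mark covering $\hat V$ would thus cover some $\hat K$, and its cube would have a larger dimension than (3) permits. So $\hat V$ is not covered. By (ii) it is not spanned, and at most one of the marks $(Z_V^\varepsilon,\hat V)$ lies in $\mu(D)$.

Let $\sigma(V)$ be this $\varepsilon$ if there is one, and 0 otherwise. By (i) and (ii), every $\hat K$ is covered. By (3), every $K$ is therefore served, and Lemma 10 applies. ∎

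### 4.3 The Two Markings

An input is *low* if it is a subset of $\{s,a,b\}$, and *high* otherwise. The inputs $\{s,a\}$, $\{s,b\}$, and $\{s,a,b\}$ are *active*.

A marking is *padded* if, at every high input $D$, it contains the marks $(Z,[D,\mathcal A])$ for all $Z\in[D,\mathcal A]$. These marks cover every other cube in $[D,\mathcal A]$, so $[D,\mathcal A]$ is the only CWV at $D$, whatever other marks are present. Any persistent choice of marks at the low inputs extends to a padded marking, because supersets of high inputs are high.

Put $K^*=\hat K+a+b$. We use the following families of marks. A mark is included at a listed input $D$ only if its cube lies in $[D,\mathcal A]$.

| Family | Marks | Inputs |
|---|---|---|
| M1 | $(Z_K^0,\hat K)$ and $(Z_K^1,\hat K)$ | low |
| M2 | both marks of every wall, and of every $x$-exit with $x\ne h$ | active |
| M3 | $(Z_K^0,\hat K+h)$ | active |
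| M4 | both marks of every $h$-exit | active and $\{s\}$ |
| M5 | $(Z_K^0\setminus\{a\},K^*)$ and $(Z_K^1\setminus\{b\},K^*)$ | $\{s\}$ |

Each family is persistent on the low inputs. For M5, this holds because $a$ and $b$ are free in $K^*$. Let $\Pi_1$ and $\Pi_2$ be any ELPs, with all epistemic literals in $\mathcal E$, whose markings are padded and consist at the low inputs of M1–M3 and of M1–M5, respectively.

We compute their CWVs by Theorem 6. The marks in M1, M2, M4, and M5 come in opposite pairs and span their cubes. Those in M3 do not. Among the spanned cubes, the covering relations are as follows.

- M1 covers none, by the definition of walls.
- M2 and M4 cover only one-point cubes, which carry no marks.
- The mark $(Z_K^0,\hat K+h)$ of M3 covers exactly $\hat K$ and the $h$-exit through $Z_K^0$.
- M5 covers none. The cubes $K^*$ all have the same dimension, and in the other cubes spanned at $\{s\}$, both $a$ and $b$ are true.

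The hulls of the CWVs are therefore these.

| Low input $D$ | $\Pi_1$ | $\Pi_2$ |
|---|---|---|
| $s\notin D$ | all $\hat K$ | all $\hat K$ |
| $\{s\}$ | all $\hat K$ | all $\hat K$, all $K^*$, all $h$-exits |
| active | all walls, and all $x$-exits in $[D,\mathcal A]$ with $x\neq h$ | those of $\Pi_1$, and the $h$-exits through no port $Z_K^0$ |

All these CWVs are WVs, with one exception: for $\Pi_2$ at $\{s\}$, minimization discards those with hulls $\hat K$, because $\hat K\subsetneq K^*$.

For a satisfying assignment $\sigma$, let $S_\sigma$ be the set of the marks $(Z_V^{\sigma(V)},\hat V)$. These marks span no cube. They cover every $\hat K$, but no wall, no exit, and no $K^*$.

**Lemma 12.** *For both choices of $W$, the specification $F=\mathcal{UE}^W_{\Pi_1}|(\mathcal A\setminus\{h\})$ is $W$-realizable iff $\psi$ is satisfiable.*

*Proof.* At a low input, $h$ is false in all CWVs of $\Pi_1$, so the projection leaves them unchanged. At a high input $D$, the only view in $F(D)$ is $[D,\mathcal A\setminus\{h\}]$.

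Suppose that $\sigma$ is satisfying. Over $\mathcal A\setminus\{h\}$, take a padded marking with M1 and M2, and with $S_\sigma$ at the active inputs. By Theorem 6, it belongs to a program whose CWVs are given by $F$. At each input their hulls are incomparable, so they are also its WVs.

Conversely, let $\mathcal{UE}^W_\Pi=F$. We check the conditions of Lemma 11 for $\mu_\Pi$ and $D=\{s,a\}$. Every $\hat K$ is the hull of a CWV at $\emptyset$, so (i) follows by persistence. A mark in $\mu_\Pi(D)$ can only cover cubes in $[D,\mathcal A]$. All walls and exits in this cube are CWVs at $D$ and hence are not covered. This gives (iii).

For (ii), it suffices to show that $g$ is not free in the hull of any CWV at $D$. No view in $F(D)$ has $g$ free, which settles the case $W=\mathrm{CWV}$.

Let $W=\mathrm{WV}$. The set $F(D)$ contains two $b$-exits that differ only in the value of $g$. Distinct WVs have incomparable guesses, so both $\mathbf{not}\,g$ and $\mathbf{not}\,\neg g$ belong to the set $\mathcal E$ of $\Pi$. A CWV with $g$ free would have both in its guess. This guess is contained in the guess of some WV, which would then have $g$ free as well. There is no such WV. ∎

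**Lemma 13.** *Minimization can be eliminated from $\Pi_2$ iff $\psi$ is satisfiable.*

*Proof.* Suppose that $\sigma$ is satisfying. Take a padded marking with M1–M5, and with $S_\sigma$ at $\{s\}$ and at the active inputs. The only effect of $S_\sigma$ is to remove the CWVs with hulls $\hat K$ at $\{s\}$. So Theorem 6 gives a program whose CWVs are the WVs of $\Pi_2$ on every input.

Conversely, let $\mathcal{UE}^{\mathrm{CWV}}_\Pi=\mathcal{UE}^{\mathrm{WV}}_{\Pi_2}$. We apply Lemma 11 to $\mu_\Pi$ and $D=\{s\}$. Condition (i) again follows by persistence from $\emptyset$. Condition (ii) holds because no $\hat K$ or $\hat V$ is the hull of a WV of $\Pi_2\cup\{s\}$.

For (iii), let $(Z,C)\in\mu_\Pi(\{s\})$ cover $\hat K$. It covers no $h$-exit, as these are CWVs at $\{s\}$.

Suppose that $a$ and $b$ are both free in $C$. Then $Z\in K^*\subseteq C$. The cube $K^*$ is the hull of a CWV at $\{s\}$, so it is not covered, and hence $C=K^*$. That CWV determines the marks of $K^*$, which must be the two in M5. Their points lie outside $T$, whereas $Z\in T$. This is a contradiction.

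So $a$ or $b$ is true in $C$, and $C\subseteq[D',\mathcal A]$ for an active input $D'$. The mark persists at $D'$. All walls, and all $x$-exits in $[D',\mathcal A]$ with $x\neq h$, are CWVs at $D'$. The mark therefore covers none of them. ∎

*Proof of Theorem 8.* Take $X=\emptyset$. Then $|\mathcal A|=6m+14$. The table of the specification $F$ in Lemma 12 has size $2^{O(m)}=N^{O(1)}$ and can be written down in polynomial time. By that lemma, this is a reduction from SAT. ∎

The reduction is local enough to give an unconditional result. In a realizable specification $F$, distinct views at the same input have distinct hulls. Any specification with this property is described by the following relation on the universe $2^{\mathcal A}$:

$$R_F=\{(D,L,H,Y)\mid Y\in M\text{ and }\langle M\rangle=[L,H]\text{ for some }M\in F(D)\}.$$

Closure conditions in the style of (1) are first-order sentences about $R_F$ and $\subseteq$.

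**Corollary 14.** *For neither choice of $W$ is there a first-order sentence about $R_F$ and $\subseteq$ that holds exactly when $F$ is $W$-realizable.*

*Proof.* For a bit string $w_1\dots w_k$, let $\psi_w$ consist of the clauses $\neg v_0$ and $v_k$ and, for each $1\le i\le k$, two clauses expressing $v_i\equiv v_{i-1}\oplus w_i$. Pad it so that $N=O(k)$. It is satisfiable iff $w$ has odd parity. Let $F$ be its specification from the proof of Theorem 8.

Whether a given cube over $B$ belongs to $\mathcal K\cup\mathcal V$, and with which corners, depends on the occurrence of at most one variable in one clause. Whether a given edge is a wall depends on at most one such cube, namely the one identified by its colour. Hence membership of any given tuple in $R_F$ depends on at most one bit of $w$.

The universe has size polynomial in $k$. Expanding the quantifiers of a sentence as in the statement would thus give constant-depth, polynomial-size circuits of unbounded fan-in for parity. Such circuits do not exist (Ajtai 1983; Furst et al. 1984). ∎

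### 4.4 Producing the Markings by Small Programs

In Succinct 3SAT, a 3-CNF is given by a circuit that maps the binary index of a clause to its literals. Deciding satisfiability is then NEXP-complete (Papadimitriou and Yannakakis 1986; Papadimitriou 1994, Chapter 20). The normalization from Section 4.1 can be carried out on this circuit.

**Lemma 15.** *Let $i\in\{1,2\}$. From a circuit describing $\psi$, one can compute in polynomial time a set $X$ of work atoms and a normal program $\Pi_i$ as required in Section 4.3.*

*Proof.* For low $D$, let $\mu(D)$ be the required set of marks. Consider a cube $C$ in which all work atoms are true, and a point $Y\in C$. This pair is described by the truth values of $\neg\neg p$, $\mathbf{not}\,p$, and $\mathbf{not}\,\neg p$ according to (2), for $p\in\mathcal A\setminus X$.

Whether $(Y^C,C)\in\mu(D)$ depends only on these bits, and not on the choice of $X$. It can be decided in polynomial time, since the colour of an edge identifies the only port that can lie on it. We can therefore build a circuit of NAND gates that reads these bits and has, for each of the eight low inputs $D_0$, a gate $o(D_0)$ with value 1 iff $(Y^C,C)\in\mu(D_0)$.

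Let $X$ contain two atoms $t_0,t_1$ for each gate $t$, including the input gates. We use two abbreviations for rule bodies.

- $\kappa$ consists of $\neg\,\mathbf{not}\,x$ for all $x\in X$. It says that all work atoms are true in the cube.
- For $x\in X$, the body $\eta_x$ consists of $\mathbf{not}\,x$, $\mathbf{not}\,\neg x$, $\neg\,\mathbf{not}\,\neg h$, and $\neg\,\mathbf{not}\,y$ for all $y\in(X\cup\{s,a,b\})\setminus\{x\}$. It says that $x$ is free and that all other atoms outside $G\cup B$ have the same values as in $T$.

The program evaluates the circuit and then applies saturation, in the manner of Eiter and Gottlob (1995). It has the following rules.

- For each $p\in\mathcal A$:
$$p\leftarrow\neg\neg p,\ \mathbf{not}\,p. \tag{4}$$
- With $\{p_1,\dots,p_k\}=\mathcal A\setminus\{s,a,b\}$:
$$\bot\leftarrow\mathbf{not}\,p_1,\dots,\mathbf{not}\,p_k. \tag{5}$$
- For each input gate $t$ that reads the body element $\beta$:
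$$t_1\leftarrow\beta,\kappa;\qquad t_0\leftarrow\neg\beta,\kappa. \tag{6}$$
- For each gate $t$ with predecessors $t',t''$, and all $c,d\in\{0,1\}$:
$$t_{1-cd}\leftarrow t'_c,\ t''_d,\ \kappa. \tag{7}$$
- For each $p\in\mathcal A$ and each low input $D_0$:
$$p\leftarrow\neg\neg p,\ o(D_0)_1,\ D_0,\ \kappa. \tag{8}$$
- For each $p\in\mathcal A$, $x\in X$, and $y\in\{a,b\}$:
$$p\leftarrow\neg\neg p,\ s,\ y,\ \eta_x. \tag{9}$$
- For each $x\in X$ and $q\in G\cup B$:
$$\bot\leftarrow\eta_x,\ \mathbf{not}\,q,\ \mathbf{not}\,\neg q. \tag{10}$$

Let $Y\in C\subseteq[D,\mathcal A]$. Every rule of $(\Pi_i^C)^Y$ that is not a constraint has its head in $Y$, because of $\neg\neg p$ or $\kappa$. Hence $Y\in AS(\Pi_i^C\cup D)$ iff no constraint survives in the reduct and all of $Y$ is derivable from $D$. The rules (4) derive exactly $Y\setminus L(C)$. We examine three cases.

*$D$ is high and $C=[D,\mathcal A]$.* Constraint (5) vanishes because $D$ is high, and (10) vanishes because $h$ is not false in $C$. The rules (4) derive $Y\setminus D$. So every point of $C$ is marked, and the marking is padded.

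*$D$ is low and $\kappa$ holds.* The rules (5), (9), and (10) vanish. Without (8), the derivable atoms are those of $D\cup(Y\setminus L(C))$ and, for each gate, the one atom that gives its value.

If $o(D_0)$ has value 1, then $D_0\subseteq L(C)$. So a rule (8) fires iff $o(D_0)$ has value 1 for some $D_0\subseteq D$. By persistence, this is equivalent to $(Y^C,C)\in\mu(D)$. In that case all of $Y$ is derived. Otherwise half of the work atoms are missing.

*$D$ is low and $\kappa$ fails.* We must show that $Y$ is an answer set iff $D$ is active and $C$ is an $x$-exit with $x\in X$. The rules (6)–(8) vanish.

If no $\eta_x$ holds, then only $D\cup(Y\setminus L(C))$ is derivable. This set equals $Y$ only if $L(C)=D$, and then (5) survives. If some $\eta_x$ holds and an atom of $G\cup B$ is free, then (10) survives.

In the remaining case, $C$ is an $x$-exit. The atoms of the non-empty set $X\setminus\{x\}$ are true in $C$, so no constraint survives. These atoms can only be derived by (9). Since $s,a,b$ are true in $C$, the rules (9) fire iff $D$ is active, and they then derive all of $Y$. ∎

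*Proof of Theorem 9.* Lemmas 15 and 13 reduce Succinct 3SAT to the first problem. Lemmas 15 and 12 reduce it to the second. In both cases the constructed program is normal. ∎

## 5 Realizability with Hidden Atoms

The obstacles found above come from interference between different inputs. We now determine how many hidden atoms are needed to remove it.

Call a specification $F$ over $\mathcal A$ *flat* if, for each $D$, the views in $F(D)$ lie in $[D,\mathcal A]$ and distinct ones have incomparable hulls. By the discussion after Theorem 6, this says exactly that each $F(D)$, taken alone, is the set of WVs of some program on the input $D$. In particular, every WV-UE-function is flat.

**Theorem 16.** *Let $|\mathcal A|=n\ge3$.*

1. *For every flat $F$ over $\mathcal A$, there is a normal ELP $\Pi$ with $\log_3n+O(\log\log n)$ hidden atoms such that $\mathcal{UE}^W_\Pi|\mathcal A=F$ for both choices of $W$.*
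2. *There is a flat $F$, with exactly one view per input, such that for either $W$, every ELP $\Pi$ with $\mathcal{UE}^W_\Pi|\mathcal A=F$ has more than $\log_3(n/2)$ hidden atoms.*

*Proof.* **Upper Bound.** Let $k$ be least with $3^k\ge(k+1)(n+1)$, so that $k=\log_3n+O(\log\log n)$. The $3^k$ cubes over $k$ fresh atoms have only $k+1$ possible dimensions. Hence there are distinct cubes $\tau_0,\dots,\tau_n$ of equal dimension among them. Take one more fresh atom $h$.

For each $D\subseteq\mathcal A$ and $M\in F(D)$, let

$$M'=\{Y\cup U\mid Y\in M,\ U\in\tau_{|D|}\}\quad\text{and}\quad C=\langle M'\rangle.$$

We call $|D|$ the *tag* of $C$ and of $C+h$. Include the following marks:

- $(Y^C,C)$ for $Y\in M'$, at all $D'$ with $D\subseteq D'\subseteq L(C)$;
- $(L(C),C+h)$, at all $D'\subseteq L(C)$ with $|D'|>|D|$.

This defines a marking, and Theorem 6 provides a normal program for it.

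Consider an input $D'\subseteq\mathcal A$ of size $j$. A cube $C+h$ carries at most one mark and is not spanned. Cubes with a tag above $j$ carry no marks. Every marked cube $C$ with a tag below $j$ is covered by $(L(C),C+h)$.

The marked cubes with tag $j$ are exactly the hulls $\langle M'\rangle$ with $M\in F(D')$. They are spanned and pairwise incomparable. They lie in no cube with another tag, because the $\tau_i$ are incomparable. So they are not covered. The CWVs at $D'$ are thus the views $M'$ with $M\in F(D')$, and all of them are WVs.

**Lower Bound.** Let $q=\lfloor n/2\rfloor$, and choose $Q\subseteq\mathcal A$ of size $q$. The cube $[Q,\mathcal A]$ has at least $q+2$ points. It therefore contains views $M_0\supsetneq\dots\supsetneq M_q$, each including the points $Q$ and $\mathcal A$. Put $F(D)=\{M_{|D|}\}$ for $D\subseteq Q$, and $F(D)=\{[D,\mathcal A]\}$ otherwise.

Let $\Pi$ realize $F$ with $k$ hidden atoms, and fix a chain $\emptyset=D_0\subsetneq\dots\subsetneq D_q=Q$. For each $i$, the program $\Pi\cup D_i$ has a CWV $M_i'$ that projects onto $M_i$. The hulls of these CWVs agree on $\mathcal A$, so at most $3^k$ of them are distinct.

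If $M_i'$ and $M_j'$ had the same hull for some $i<j$, then persistence and Theorem 6 would give $M_i'\subseteq M_j'$. This would imply $M_i\subseteq M_j$, which is false. Hence $3^k\ge q+1>n/2$. ∎

In particular, minimization can always be eliminated at the price of $O(\log n)$ hidden atoms, if program size is not restricted.

## 6 Conclusions

We have asked which input–output behaviours a ground ELP with nested default negation can have. For plain programs, and for ELPs on a single input, simple conditions give the answer. For ELPs on all inputs, recognizing the possible behaviours is NP-complete in the size of the table, and no first-order condition describes them. This gives one precise sense in which UE-functions resist a simple description.

Knowledge minimization adds behaviours that CWVs cannot reproduce over the same atoms, and forgetting can fail even though only facts are added. In both cases, deciding whether the rewriting is possible is NEXP-complete. A logarithmic number of hidden atoms makes every flat specification realizable, and our bound on this number is asymptotically tight.

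Three questions remain open. Our general constructions use double negation, and we have not determined the complexity for programs without it. The specification in the lower bound of Theorem 16 is not itself a WV-UE-function, so fewer hidden atoms might suffice for eliminating minimization. Finally, realizability can be studied for the other semantics of epistemic programs.

## References

Ajtai, M. 1983. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1–48.

Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7(6), 745–759.

Dunne, P. E., Dvořák, W., Linsbichler, T., and Woltran, S. 2015. Characteristics of multiple viewpoints in abstract argumentation. *Artificial Intelligence* 228, 153–178.

Eiter, T., Fichte, J. K., Hecher, M., and Woltran, S. 2024. Epistemic logic programs: Non-ground and counting complexity. In *Proc. IJCAI*. arXiv:2503.04731.

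Eiter, T. and Fink, M. 2003. Uniform equivalence of logic programs under the stable model semantics. In *Proc. ICLP*, 224–238.

Eiter, T., Fink, M., Pührer, J., Tompits, H., and Woltran, S. 2013. Model-based recasting in answer-set programming. *Journal of Applied Non-Classical Logics* 23(1–2), 75–104.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Faber, W., Morak, M., and Woltran, S. 2019a. Strong equivalence for epistemic logic programs made easy. In *Proc. AAAI*. arXiv:1811.04800.

Faber, W., Morak, M., and Woltran, S. 2019b. On uniform equivalence of epistemic logic programs. *Theory and Practice of Logic Programming* 19(5–6). arXiv:1907.10925.

Fandinno, J., Faber, W., and Gelfond, M. 2022. Thirty years of epistemic specifications. *Theory and Practice of Logic Programming* 22(6). arXiv:2108.07669.

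Furst, M., Saxe, J. B., and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory* 17, 13–27.

Gelfond, M. 1991. Strong introspection. In *Proc. AAAI*, 386–391.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9, 365–385.

Gonçalves, R., Janhunen, T., Knorr, M., Leite, J., and Woltran, S. 2019. Forgetting in modular answer set programming. In *Proc. AAAI*.

Gonçalves, R., Knorr, M., and Leite, J. 2016. You can't always forget what you want: On the limits of forgetting in answer set programming. In *Proc. ECAI*.

Lifschitz, V., Tang, L. R., and Turner, H. 1999. Nested expressions in logic programs. *Annals of Mathematics and Artificial Intelligence* 25, 369–389.

Papadimitriou, C. H. 1994. *Computational Complexity*. Addison-Wesley.

Papadimitriou, C. H. and Yannakakis, M. 1986. A note on succinct representations of graphs. *Information and Control* 71(3), 181–185.

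Sagiv, Y. 1988. Optimizing Datalog programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 659–698.

Shen, Y.-D. and Eiter, T. 2016. Evaluating epistemic negation in answer set programming. *Artificial Intelligence* 237, 115–135.
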